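# Finite Sample Inference from the Maximum Score Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the stability of the maximum score estimator determines a finite sample critical value for its own criterion. Correctly predicted observations are deleted at random, at unit rate, until the estimate changes. The product of elapsed time and the score gap between the estimate and the true parameter, maximized over this period, is stochastically no larger than a standard exponential variable. This bound holds for any sample size, design and form of heteroskedasticity. It survives misspecification under random sampling, and it cannot be improved. Reversing outcomes instead of deleting them gives a second statistic, which is dominated by a $\chi^2_2$ variable even conditional on the estimate. Under regularity conditions with $K$ covariates and unknown margin exponent $\gamma$, both confidence sets have expected diameter of the optimal order $(K/n)^{1/(1+2\gamma)}$, without sample splitting or tuning. No procedure that remains valid when only the signs of the errors are independent, including that of Rosen and Ura (2019), can adapt in this way.

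JEL classification: C12, C14.

Keywords: Finite sample inference, Maximum score estimation, Wilks phenomenon, Conditional inference.

## 1 Introduction

Manski (1975, 1985) proposed to estimate the binary response model
$$Y=1\{X\beta+U\ge 0\},\qquad \mathrm{median}(U\mid X)=0,$$
by maximizing the score $S(b)$, the number of outcomes correctly predicted by $1\{Xb\ge0\}$. Inference with the maximizer $\hat\beta$ is difficult. Its limit law is nonstandard (Kim and Pollard, 1990) and the ordinary bootstrap fails (Abrevaya and Huang, 2005). Large sample remedies include smoothing (Horowitz, 1992) and a reshaped bootstrap (Cattaneo, Jansson and Nagasawa, 2020).

Rosen and Ura (2019) obtained a test that is valid at every sample size. It scans moment inequalities over the cells of a hyperplane arrangement, and its critical value is simulated from Rademacher variables for each hypothesized $b$. The maximum score estimator plays no part in it. They also show that no smaller critical value depending only on the covariates is valid, and note that this leaves open critical values that use the outcomes.

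In this paper we ask whether the outcomes can supply a finite sample critical value for Manski's own criterion. The analogue of the likelihood ratio statistic is the *score gap* $S(\hat\beta)-S(\beta)$. It is of order $n^{1/3}$ under the conditions of Kim and Pollard, of order $n^{1/2}$ when the outcomes are coin flips, and zero when they are noiseless. A useful critical value must find this scale from a single sample.

The scale is revealed by how easily the estimate is dislodged. Give each observation that $\hat\beta$ predicts correctly an independent standard exponential lifetime, and delete it when that lifetime ends. Let $\tau$ be the first time at which the estimate changes. Let $G_t(b)$ be the score gap between $\hat\beta$ and $b$ in the sample that remains at time $t$. Our main result is
$$\mathbb P\Big(\sup_{t<\tau}\,t\,G_t(\beta)>u\Big)\le e^{-u}\qquad\text{for all }u>0. \tag{1.1}$$
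The critical value is thus $\log(1/\alpha)$, whatever the sample size, the number of covariates and the design. Computing $\tau$ takes about $\log_2 n$ maximizations of the score, and the same $\tau$ serves every $b$.

A variant has a further property. Reverse the correctly predicted outcomes at random instead of deleting them, and let $\rho$ be the reversal probability at which the estimate changes. Then the contour set
$$\{b:\ S(b)\ge S(\hat\beta)-2\log(1/\alpha)/\rho\} \tag{1.2}$$
covers $\beta$ with probability at least $1-\alpha$ *conditional on the covariates and on $\hat\beta$*. We show that both sets shrink at the optimal rate without knowledge of the margin exponent. Both use independence of the errors, whereas Rosen and Ura need only independence of their signs. We show that their weaker assumption necessarily costs an iterated logarithm.

Apart from Rosen and Ura (2019), the closest work uses sample splitting, as in Wasserman, Ramdas and Balakrishnan (2020). Takatsu and Kuchibhotla (2025) compare each $b$ with an estimate computed from separate observations, and obtain confidence sets that adapt to the margin exponent in Manski's model. That comparison can be made by an exact sign test, and we do not claim a faster rate than splitting can deliver. What is new here is a sharp, distribution-free bound for the full-sample estimator itself, together with coverage conditional on that estimator. Dey, Martin and Williams (2024) multiply a split-sample score gap by a learning rate that must satisfy a condition on the unknown distribution. In (1.1) the role of that rate is played by $t$, and the data certify which values are permitted.

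Several ingredients have precedents. Contour sets of a sample criterion were used by Manski and Tamer (2002) and Chernozhukov, Hong and Tamer (2007), with asymptotic justification. Koltchinskii (2006) gives data-dependent finite sample bounds through local Rademacher complexities, with conservative constants and a union bound over scales. Boucheron and Massart (2011) show that the score gap concentrates around its mean, which is unknown. Counting the outcome changes that overturn a finding is the idea of the fragility index (Walsh et al., 2014). For noiseless outcomes, our Lemma 2 reduces to an identity of the kind used in scenario optimization (Campi and Garatti, 2018). The set (1.2) is inspired by Gaussian selective inference, in which the data are moved along a line until the selection changes (Lee et al., 2016; Andrews, Kitagawa and McCloskey, 2024; Sood, 2025). Here the observations are Bernoulli, with $n$ unknown probabilities.

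Section 2 states the assumptions and defines the thinned samples. Section 3 establishes (1.1), its sharpness, and the size of the resulting confidence set. Section 4 treats conditional coverage, Section 5 gives lower bounds, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Model and Thinned Samples

We first state the sampling assumptions. We then describe the deletion process and the identity on which our results rest, and finally illustrate the scaling in the simplest case.

### 2.1 Model

The data are $Z=(Z_1,\dots,Z_n)$, where $Z_i=(Y_i,X_i)$, $Y_i\in\{0,1\}$, and $X_i$ is a row vector in $\mathbb R^K$. Write $\mathcal X_n=(X_1,\dots,X_n)$. For $b$ in a known set $\mathcal B\subseteq\mathbb R^K$ and $z=(y,x)$, define
$$r(x,b)=1\{xb\ge0\},\qquad h(z,b)=1\{y=r(x,b)\},\qquad s_i(b)=\mathbb E\,h(Z_i,b).$$

**Assumption 1.** (i) $Z_1,\dots,Z_n$ are independent. (ii) $\beta\in\mathcal B$ satisfies $s_i(\beta)\ge s_i(b)$ for all $i$ and all $b\in\mathcal B$.

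With i.i.d. data, this says only that $\beta$ maximizes the population score, so no model is imposed. The other case of interest is the following.

**Assumption 2.** (i) For some $\beta\in\mathcal B$ and all $i$, $Y_i=1\{X_i\beta+U_i\ge0\}$ and $\mathbb P(U_i\ge0\mid\mathcal X_n)=1/2$. (ii) $U_1,\dots,U_n$ are independent given $\mathcal X_n$.

This combines Assumptions 1 and 2 of Rosen and Ura (2019). It implies
$$\mathbb P(Y_i=r(X_i,\beta)\mid\mathcal X_n)\ge1/2\qquad\text{for all } i, \tag{2.1}$$
so Assumption 1 holds for the distribution given $\mathcal X_n$. By their Theorem 1, (2.1) remains true when $\beta$ is replaced by any element of their finite sample identified set. Our coverage statements use only (2.1) and independence, so they apply to each such element. Point identification is not required.

### 2.2 Deleting Correct Predictions

Ties must be broken consistently. Fix a finite or countable list $\mathcal V$ of points of $\mathcal B$. When the analysis is conditional on $\mathcal X_n$, the list may depend on $\mathcal X_n$. Call the list *complete* if it realizes every prediction pattern $(r(X_i,b))_{i\le n}$ with $b\in\mathcal B$.

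Let $\dagger$ denote a deleted observation, with $h(\dagger,b)=0$. For a sample $z=(z_1,\dots,z_n)$ that may contain deletions, let $S(b;z)=\sum_i h(z_i,b)$. Let $\hat b(z)$ be the first element of $\mathcal V$ that maximizes $S(\cdot;z)$ over $\mathcal V$, and put
$$\Gamma(z)=S(\hat b(z);z)-S(\beta;z).$$
The estimator is $\hat\beta=\hat b(Z)$, and $S(b)=S(b;Z)$. With a complete list, $\hat\beta$ is a maximum score estimator.

Draw standard exponential variables $T_1,\dots,T_n$, independent of each other and of the data. For $v\in\mathcal B$ and $t\ge0$, define the thinned sample $Z^{v,t}$ by
$$Z_i^{v,t}=\begin{cases}\dagger&\text{if }h(Z_i,v)=1\text{ and }T_i\le t,\\ Z_i&\text{otherwise.}\end{cases}$$
With $\inf\emptyset=\infty$, let
$$\tau=\inf\{t:\hat b(Z^{\hat\beta,t})\ne\hat\beta\},\qquad G_t(b)=S(\hat\beta;Z^{\hat\beta,t})-S(b;Z^{\hat\beta,t}).$$

**Lemma 1.** *For all $v,b\in\mathcal B$, the difference $S(v;Z^{v,t})-S(b;Z^{v,t})$ is a nonincreasing, right-continuous step function of $t$. For $v\in\mathcal V$,*
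$$\{\hat b(Z^{v,t})=v\}=\{\hat\beta=v,\ \tau>t\}.$$

Thus $\tau$ is either one of the $T_i$ or infinite. Bisection finds it with at most $\lceil\log_2(n+1)\rceil$ further maximizations.

The next lemma links the observable sample $Z^{\hat\beta,t}$, thinned along the estimate, to the unobservable sample $Z^{\beta,t}$, thinned along the truth. Write $\hat b_t=\hat b(Z^{\beta,t})$ and $\Gamma_t=\Gamma(Z^{\beta,t})$, and let $I_t$ be the set of indices deleted in $Z^{\beta,t}$.

**Lemma 2.** *Under Assumption 1, for every $t>0$ and every measurable $f\ge0$,*
$$\mathbb E\big[1\{\tau>t\}f(Z^{\hat\beta,t})\big]=\mathbb E\Big[f(Z^{\beta,t})\,e^{-t\Gamma_t}\prod_{i\in I_t}\frac{s_i(\hat b_t)}{s_i(\beta)}\Big].$$

Each ratio in the product is at most one. The size of $\mathcal V$ does not appear, because every sample has exactly one first maximizer.

### 2.3 A Simple Example: Two Candidate Values

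The following approximation is for orientation only. Let $X_i=1$ and $\mathcal B=\{1,-1\}$. Suppose that $\hat\beta$ predicts $A$ outcomes correctly and the other value $b$ predicts $B$ correctly, with $1\ll A-B\ll n$. Then $G_t(b)\approx A-B-nt/2$, and the estimate changes when this reaches zero. Hence
$$\sup_{t<\tau}tG_t(b)\approx\frac{(A-B)^2}{2n},$$
which is the usual approximation to the log likelihood ratio for testing a fair coin. Multiplication by $t$ puts the score on the scale of a log likelihood.

## 3 Inference Based on the Score Gap

To test $H_0:\beta=b$ against $H_1:\beta\neq b$, define
$$W_n(b)=\sup_{0\le t<\tau}t\,G_t(b),\qquad \mathcal C_n(u)=\{b\in\mathcal B:W_n(b)\le u\}.$$
The set $\mathcal C_n(u)$ always contains $\hat\beta$.

**Theorem 1.** *Under Assumption 1, $\mathbb P(W_n(\beta)>u)\le e^{-u}$ for every $u>0$. In particular, $\mathcal C_n(\log(1/\alpha))$ covers $\beta$ with probability at least $1-\alpha$. Under Assumption 2 the same statements hold conditional on $\mathcal X_n$.*

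Lemma 2 gives this bound directly for one fixed $t$. The supremum over $t$ costs nothing because $G_t(\beta)$ decreases in $t$ while $\Gamma_t$ increases. The proof uses no property of $h$ except that it takes values in $\{0,1\}$. Theorem 1 therefore also holds for empirical risk minimization over any family of classifiers.

The critical value cannot be lowered, even with only two covariates and an intercept.

**Theorem 2.** *Let $K=3$ and let $\mathcal B$ be the unit sphere. For all $u,\epsilon>0$ there are $n$, $\mathcal X_n$ and errors satisfying Assumption 2 such that, for every complete list, $\mathbb P(W_n(\beta)>u\mid\mathcal X_n)\ge e^{-u}-\epsilon$.*

The statistic depends on the auxiliary draws $T_i$. They can be averaged out at the price of adding one to the critical value. Let $W_n^\circ(b)=\mathbb E[W_n(b)\mid Z]$, which can be simulated, and let $\mathcal C_n^\circ(u)=\{b\in\mathcal B:W_n^\circ(b)\le u\}$.

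**Corollary 1.** *Under Assumption 1, $\mathcal C_n^\circ(1+\log(1/\alpha))$ covers $\beta$ with probability at least $1-\alpha$.*

These sets are informative only if $\tau$ is not too small. With i.i.d. data, write $s=s_1$ and $\Delta(b)=s(\beta)-s(b)$. Let $\hat b_t'$ be the estimate computed from the first $n-1$ entries of $Z^{\beta,t}$.

**Theorem 3.** *Let Assumption 1 hold with i.i.d. data and a nonrandom list. For every $t>0$,*
$$\mathbb P(\tau\le t)\le t\,\mathbb E\big[\max\{\Gamma_t,0\}+n\Delta(\hat b_t')\big].$$

The expectation is the estimator's gain over $\beta$ in the thinned sample plus its loss out of sample. Thus $1/\tau$ is controlled by the amount of overfitting. The next assumption turns this into a rate.

**Assumption 3.** (i) The data are i.i.d., $2\le K\le n$, $\mathcal B$ is a subset of the unit sphere containing $\beta$, and the list is nonrandom and dense in $\mathcal B$. There are $C_1,c_1,\gamma>0$ such that, for all $b,b'\in\mathcal B$,
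$$\text{(ii) } \mathbb P(r(X,b)\ne r(X,b'))\le C_1\|b-b'\|,\qquad\text{(iii) } \Delta(b)\ge c_1\|b-\beta\|^{1+\gamma}.$$

For example, suppose that Assumption 2 holds with $X\sim N(0,I_K)$ and, for some unit vector $w$,
$$|2\,\mathbb P(Y=1\mid X)-1|\ge c\min\{|Xw|,1\}^\gamma. \tag{3.1}$$
Two vectors at angle $\theta$ give different predictions with probability $\theta/\pi$, and at least half of this probability lies where $|Xw|\ge\theta/(2\pi)$. So (ii) and (iii) hold with $C_1=1/2$ and $c_1=c(2\pi)^{-1-\gamma}$, for every $K$. Logit and probit models satisfy (3.1) with $w=\beta$ and $\gamma=1$.

Write
$$\delta=(K/n)^{1/(1+2\gamma)},\qquad \operatorname{rad}\mathcal C=\sup_{b\in\mathcal C}\|b-\beta\|.$$

**Theorem 4.** *Under Assumption 3 there is a constant $C$ such that, for all $u>0$ and $x\ge1$,*
$$\mathbb P\Big(\sup_{b\in\mathcal C_n(u)}\Delta(b)>4(1+u)\,x\,\delta^{1+\gamma}\Big)\le \frac Cx,\qquad \mathbb E\operatorname{rad}\mathcal C_n(u)\le C(1+u)^{1/(1+\gamma)}\delta .$$
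*The second bound also holds for $\mathcal C_n^\circ(u)$. The constant depends only on $(C_1,c_1,\gamma)$ and is bounded on compact subsets of $(0,\infty)^3$.*

For $\gamma=1$ the rate is $(K/n)^{1/3}$, with no logarithmic factor. The procedure uses none of the constants in Assumption 3, and its coverage does not depend on that assumption.

## 4 Inference Conditional on the Estimate

If the decision to report a result depends on the estimate, coverage should hold conditional on the estimate. In a regular problem this can be impossible. For instance, given the mean of a normal sample with known variance, the distribution of the data is free of the parameter. A conditionally valid set must then include every parameter value with probability at least $1-\alpha$. For the maximum score estimator, conditional coverage is possible at no cost in rate.

Let $\bar T_1,\dots,\bar T_n$ be uniform on $(0,1)$, independent of each other and of the data. For $t\in[0,1)$, let $\bar Z^{v,t}$ be the sample in which $Y_i$ is replaced by $1-Y_i$ whenever $h(Z_i,v)=1$ and $\bar T_i\le t$. With $\inf\emptyset=1$, define
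$$\rho=\inf\{t\in[0,1):\hat b(\bar Z^{\hat\beta,t})\ne\hat\beta\},\qquad \bar{\mathcal C}_n(u)=\{b\in\mathcal B:S(b)\ge S(\hat\beta)-u/\rho\}.$$
Lemma 1 continues to hold with $(\bar Z,\rho)$ in place of $(Z,\tau)$.

**Theorem 5.** *Let Assumption 2 hold, and let some element of the list make the same predictions as $\beta$ on $\mathcal X_n$. For every $u>0$,*
$$\mathbb P\big(\rho\,[S(\hat\beta)-S(\beta)]>u\ \big|\ \mathcal X_n,\hat\beta\big)\le e^{-u/2}.$$

The right side is the tail of a $\chi^2_2$ variable, and $u=2\log(1/\alpha)$ gives (1.2). The condition on the list holds if the list is complete, and it holds almost surely under Assumption 3.

Intervals obtained by conditioning on a polyhedral selection event often have infinite expected length (Kivaranovic and Leeb, 2021). The set $\bar{\mathcal C}_n(u)$ instead has expected radius of the same order as the unconditional set.

**Theorem 6.** *Let Assumption 3 hold, and let $p_0\le\mathbb P(Y=1\mid X)\le1-p_0$ almost surely for some $p_0>0$. Then*
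$$\mathbb E\operatorname{rad}\bar{\mathcal C}_n(u)\le C(1+u)^{1/(1+\gamma)}\delta,$$
*where $C$ is as in Theorem 4 but may also depend on $p_0$.*

## 5 Comparison with Other Confidence Sets

Let $\mathcal B$ be the unit sphere and $b_0=(1,0,\dots,0)'$. Let $P_{b,\gamma}$ denote i.i.d. sampling with $X\sim N(0,I_K)$ and
$$\mathbb E[2Y-1\mid X]=\mu_{b,\gamma}(X)\equiv\tfrac12\operatorname{sgn}(Xb)\min\{|Xb_0|,1\}^\gamma .$$
These distributions can be generated under Assumption 2 with $\beta=b$. By (3.1), they satisfy the conditions of Theorems 4 and 6 for any dense list.

Say that *sign independence* holds if Assumption 2(i) holds and the indicators $1\{U_i\ge0\}$ are independent given $\mathcal X_n$. This is the condition under which Rosen and Ura (2019, Theorem 3) prove size control.

**Theorem 7.** *Let $\alpha\le1/4$, and let $\mathcal D_n$ be a possibly randomized confidence set.*

*(i) Fix $\gamma>0$ and $2\le K\le n$. If $P_{b,\gamma}(b\in\mathcal D_n)\ge1-\alpha$ for every $b$, then*
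$$\sup_b\mathbb E_{b,\gamma}\operatorname{diam}\mathcal D_n\ge c\,(K/n)^{1/(1+2\gamma)},$$
*where $c>0$ depends only on $\gamma$.*

*(ii) Let $K=2$, and suppose that $\mathcal D_n$ has coverage at least $1-\alpha$ whenever sign independence holds. There is an absolute constant $c>0$ such that, for all large $n$, some $b$ and some $\gamma\in[1,2]$ satisfy*
$$\mathbb E_{b,\gamma}\operatorname{diam}\mathcal D_n\ge c\Big(\frac{\log\log n}{n}\Big)^{1/(1+2\gamma)}.$$

Part (i) is a standard Fano bound, included to confirm that Theorems 4 and 6 give the optimal order. Mukherjee, Banerjee and Ritov (2019) give a corresponding bound for estimation when $\gamma=1$.

Part (ii) applies to the Rosen–Ura set, and to every modification of its instruments or critical value that remains valid under sign independence. In contrast, our sets have expected diameter $O(n^{-1/(1+2\gamma)})$ uniformly over $b$ and $\gamma\in[1,2]$. This compares orders of magnitude. We do not claim that our sets are smaller at any particular sample size.

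## 6 Conclusion

The score gap of the maximum score estimator can be calibrated in finite samples by the amount of random damage that the estimate withstands. Deletion gives a sharp exponential bound that is robust to misspecification. Reversal gives a chi-squared bound that holds conditional on the estimate. Both yield adaptive, rate-optimal confidence sets.

Two questions remain. We have not examined numerical performance, and the randomness of $\tau$ may matter in moderate samples. Also, Lemmas 1 and 2 rely on a binary criterion, and it would be useful to have equally sharp versions for weighted scores.

## Appendix: Proofs

Suprema over $\mathcal B$ are taken to be measurable. The constant $C$ may change from line to line, and $\|\cdot\|_2$ denotes the $L^2(\mathbb P)$ norm.

**Proof of Lemma 1.** Deleting or reversing an observation that $v$ predicts correctly lowers the score of $v$ by one, and lowers the score of any $b$ by at most one. This gives the first claim for both operations.

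The point $v$ is the first maximizer exactly when the difference is positive for each earlier $b$ in the list and nonnegative for each later one. The set of $t$ at which this holds is therefore either empty or an interval of the form $[0,t^*)$. It is nonempty exactly when $\hat\beta=v$. In that case $t^*=\tau$ for deletion and $t^*=\rho$ for reversal. ∎

**Proof of Lemma 2.** Let $P_i$ be the law of $Z_i$. For fixed $v$, the entries of $Z^{v,t}$ are independent. The law of the $i$th entry equals $e^{-th(z_i,v)}P_i(dz_i)$ off $\dagger$ and gives mass $(1-e^{-t})s_i(v)$ to $\dagger$. If $s_i(\beta)=0$, then $s_i(v)=0$. Hence the law of $Z^{v,t}$ has density
$$L_v(z)=\exp\{-t[S(v;z)-S(\beta;z)]\}\prod_{i:\,z_i=\dagger}\frac{s_i(v)}{s_i(\beta)}$$
with respect to the law of $Z^{\beta,t}$. By Lemma 1,
$$\begin{aligned}\mathbb E\big[1\{\tau>t\}f(Z^{\hat\beta,t})\big]&=\sum_{v\in\mathcal V}\mathbb E\big[1\{\hat b(Z^{v,t})=v\}f(Z^{v,t})\big]\\&=\sum_{v\in\mathcal V}\mathbb E\big[1\{\hat b_t=v\}f(Z^{\beta,t})L_v(Z^{\beta,t})\big].\end{aligned}$$
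The last sum is the asserted expression. ∎

**Proof of Theorem 1.** Write $G_t=G_t(\beta)$, and put $t_g=u/g$ for positive integers $g$.

Suppose $W_n(\beta)>u$, and choose $t<\tau$ with $tG_t>u$. Then $g_0=G_t$ is a positive integer and $t_{g_0}<t$. By Lemma 1, $G_{t_{g_0}}\ge g_0$. Let $g\ge g_0$ be the largest integer with $G_{t_g}\ge g$, which exists because $G\le n$. If $G_{t_g}\ge g+1$, then $G_{t_{g+1}}\ge G_{t_g}\ge g+1$, contrary to maximality. Thus $G_{t_g}=g$, and $t_g\le t_{g_0}<\tau$.

On $\{\tau>t\}$ we have $G_t=\Gamma(Z^{\hat\beta,t})$. Applying Lemma 2 with $t=t_g$ and $f=1\{\Gamma=g\}$ therefore gives
$$\mathbb P(W_n(\beta)>u)\le\sum_{g=1}^n\mathbb P(\tau>t_g,\ G_{t_g}=g)\le e^{-u}\sum_{g=1}^n\mathbb P(\Gamma_{t_g}=g).$$

By Lemma 1 with $v=\beta$, $\Gamma_t$ is a maximum of nondecreasing functions of $t$. So $g<g'$ implies $\Gamma_{t_{g'}}\le\Gamma_{t_g}$, which rules out having both $\Gamma_{t_g}=g$ and $\Gamma_{t_{g'}}=g'$. The events in the last sum are thus disjoint, and the sum is at most one.

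Under Assumption 2, apply this argument to the distribution given $\mathcal X_n$. ∎

**Proof of Theorem 2.** Take $\beta=(1,0,0)'$ and $X_i=(1,x_i)$. Place one $x_i$ at each vertex of a regular $J$-gon, with $U_i=\pm2$. Place $L$ more at the midpoint of each edge, with $U_i=\pm1/2$. All signs are independent and fair. Vertex outcomes are then fair coins, and midpoint outcomes equal one.

Let $A$ be the event that some vertex has outcome zero and that every midpoint has more than $J$ observations with $T_i>u$. On $A$, consider any sample obtained by deleting some observations with $T_i\le u$. A vector that predicts zero at a midpoint scores less than $\beta$. A vector that predicts zero at two vertices does so at two adjacent vertices, and hence at a midpoint. So, as long as a vertex with outcome zero remains, the maximizers are exactly the vectors that predict zero at one such vertex and one at all other design points. Their score exceeds that of $\beta$ by one.

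Let $j$ be the vertex selected by $\hat\beta$, which is a function of the outcomes. The other vertices with outcome zero are mispredicted by $\hat\beta$, so they are never deleted. If $A$ occurs and $T_j>u$, the set of maximizers is therefore the same at times $0$ and $u$. Then $\tau>u$ and $G_u(\beta)=1$, and right-continuity gives $W_n(\beta)>u$. Hence
$$\mathbb P(W_n(\beta)>u\mid\mathcal X_n)\ge(1-2^{-J})\,e^{-u}\,\mathbb P\big(\mathrm{Bin}(L,e^{-u})>J\big)^J .$$
Choose $J$ large and then $L$ large. ∎

**Proof of Corollary 1.** Let $u=\log(1/\alpha)$. By the Markov and Jensen inequalities and Theorem 1,
$$\mathbb P(W_n^\circ(\beta)>1+u)\le\mathbb E(W_n^\circ(\beta)-u)^+\le\mathbb E(W_n(\beta)-u)^+\le\int_u^\infty e^{-x}dx=\alpha.\qquad∎$$

**Proof of Theorem 3.** If $s(\beta)=0$, nothing is deleted and $\tau=\infty$. Otherwise Lemma 2 with $f=1$ gives
$$\mathbb P(\tau>t)=\mathbb E\Big[e^{-t\Gamma_t}\Big(1-\frac{\Delta(\hat b_t)}{s(\beta)}\Big)^{|I_t|}\Big]\ge1-t\,\mathbb E\max\{\Gamma_t,0\}-\frac{\mathbb E[\,|I_t|\,\Delta(\hat b_t)]}{s(\beta)} .$$
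The estimate is symmetric in the observations. On $\{n\in I_t\}$ it equals $\hat b_t'$, which is independent of that event. Therefore
$$\mathbb E[\,|I_t|\,\Delta(\hat b_t)]=n(1-e^{-t})\,s(\beta)\,\mathbb E\Delta(\hat b_t').$$
The result follows from $1-e^{-t}\le t$. ∎

The rate results need a maximal inequality. Under Assumption 3, put
$$D_b=\{x:r(x,b)\ne r(x,\beta)\},\qquad \omega=n\delta^{1+\gamma}=K\delta^{-\gamma}=\sqrt{nK\delta}.$$

**Lemma 3.** *Let Assumption 3 hold. Let $(X_i,\xi_i)$ be i.i.d. with $|\xi_i|\le M$. Suppose that, for some $\kappa\in\{0,1\}$ and all $b\in\mathcal B$,*
$$\mathbb E[\xi 1\{X\in D_b\}]\le-\kappa\Delta(b)+M\delta^\gamma\,\mathbb P(X\in D_b).$$
*For $m\in\{n-1,n\}$ there is a random variable $V\ge0$ with $\mathbb EV\le C\omega$ such that*
$$\sum_{i\le m}\xi_i1\{X_i\in D_b\}\le\Big(\frac18-\frac\kappa2\Big)n\Delta(b)+V\qquad\text{for all }b\in\mathcal B.$$
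*Here $C$ depends only on $(M,C_1,c_1,\gamma)$.*

**Proof.** We use two standard facts.

(F1) Suppose that each of $A_1,\dots,A_N$ is a sum of independent centered variables bounded by $2M$, and has variance at most $\sigma^2$. Then
$$\big\|\max_j|A_j|\big\|_2\le C\big\{\sigma\sqrt{\log(1+N)}+M\log(1+N)\big\}$$
(van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10).

(F2) Suppose that a class of sets has at most $N$ traces on any $2n$ points, and let $n_A=\#\{i\le n:X_i\in A\}$. With probability at least $1-4e^{-x}$, every $A$ in the class satisfies
$$n_A\le n\mathbb P(X\in A)+2\sqrt{n_A(\log N+x)}$$
(Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). This implies $n_A\le2n\mathbb P(X\in A)+4(\log N+x)$.

Let $\nu(b)$ be the sum in the lemma minus its mean, and let $\ell=\log(en/K)$. By Sauer's lemma, the sets $D_b\triangle D_{b'}$ have at most $(2en/K)^{2K}$ traces on $2n$ points. So (F2) and Assumption 3(ii) give
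$$\Big\|\sup_{\|b-b'\|\le K/n}|\nu(b)-\nu(b')|\Big\|_2\le CK\ell. \tag{A.1}$$

For $\delta\le\lambda\le4$, let $B_\lambda=\{b\in\mathcal B:\|b-\beta\|\le\lambda\}$ and $\Psi(\lambda)=\sup_{B_\lambda}|\nu|$. Put $\mathcal N_0=\{\beta\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal $2^{-j}\lambda$-separated subset of $B_\lambda$, so that $|\mathcal N_j|\le(1+2^{j+1})^K$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. The increment of $\nu$ along such a link has variance at most $Cn2^{-j}\lambda$.

Stop at the first $J$ with $2^{-J}\lambda\le K/n$, so that $J\le C\ell$. Since $\nu(\beta)=0$, (F1) and (A.1) yield
$$\|\Psi(\lambda)\|_2\le C\sum_{j=1}^J\big(\sqrt{nK\lambda j2^{-j}}+Kj\big)+CK\ell\le C\big(\sqrt{nK\lambda}+K\ell^2\big).$$
Now $K\ell^2\le C\omega$, because $\omega=K(n/K)^{\gamma/(1+2\gamma)}$. Hence $\mathbb E\Psi(2^k\delta)^2\le C2^k\omega^2$ whenever $k\ge0$ and $2^k\delta\le4$.

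Put $a=c_1/16$. Divide $\mathcal B$ into $B_\delta$ and the nonempty shells $2^{k-1}\delta<\|b-\beta\|\le2^k\delta$, $k\ge1$. Using $(x-y)^+\le x^2/y$ for $y>0$,
$$\mathbb E\sup_b\big(\nu(b)-an\|b-\beta\|^{1+\gamma}\big)^+\le\mathbb E\Psi(\delta)+\sum_{k}\frac{\mathbb E\Psi(2^k\delta)^2}{a2^{(k-1)(1+\gamma)}\omega}\le C\omega. \tag{A.2}$$

By Young's inequality, $MC_1\delta^\gamma d\le ad^{1+\gamma}+C\delta^{1+\gamma}$ for all $d\ge0$. Since $m\ge n/2$, the mean of the sum in the lemma is therefore at most
$$-\kappa n\Delta(b)/2+an\|b-\beta\|^{1+\gamma}+C\omega.$$
Combine this with (A.2) and $2a\|b-\beta\|^{1+\gamma}\le\Delta(b)/8$. ∎

**Proof of Theorem 4.** A list element $v$ differs from $\beta$ in some prediction on $\mathcal X_n$ with probability at most $nC_1\|v-\beta\|$. The list is dense, so almost surely one of its elements makes the same predictions as $\beta$. Hence $\Gamma\ge0$ for every sample derived from $Z$ by deletions or reversals.

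Fix $0\le t\le\delta^\gamma$ and write $h_i=h(Z_i,\beta)$. With $\xi_i=1-2h_i+h_i1\{T_i\le t\}$,
$$S(b;Z^{\beta,t})-S(\beta;Z^{\beta,t})=\sum_i\xi_i1\{X_i\in D_b\}.$$
Each term has mean at most $-\Delta(b)+t\,\mathbb P(X\in D_b)$. Lemma 3 with $\kappa=1$ gives
$$S(b;Z^{\beta,t})-S(\beta;Z^{\beta,t})\le-\tfrac38n\Delta(b)+V_t,\qquad\mathbb EV_t\le C\omega. \tag{A.3}$$
Taking $b=\hat b_t$ shows that $\Gamma_t\le V_t$ and $n\Delta(\hat b_t)\le3V_t$. The same argument applies to the first $n-1$ observations. Theorem 3 then gives
$$\mathbb P(\tau\le t)\le Ct\omega. \tag{A.4}$$

Next let $H_t(b)=\sum_i1\{T_i\le t,\ X_i\in D_b\}$. By Lemma 3 with $\kappa=0$, we have $H_t(b)\le n\Delta(b)/8+V'$ for all $b$, with $\mathbb EV'\le C\omega$. A deletion lowers $G_t(b)$ only if the deleted $X_i$ lies in $D_b\cup D_{\hat\beta}$. Using $S(\hat\beta)\ge S(\beta)$ and (A.3) at time zero,
$$G_t(b)\ge S(\beta)-S(b)-H_t(b)-H_t(\hat\beta)\ge\tfrac14n\Delta(b)-V'',$$
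where $V''=2V_0+2V'$.

On $\{\tau>t\}$ with $t>0$, every $b\in\mathcal C_n(u)$ has $G_t(b)\le u/t$, and hence $n\Delta(b)\le4(u/t+V'')$. Choose $t=1/(x\omega)$, which is at most $\delta^\gamma$. By (A.4) and Markov's inequality, the probability that $\tau\le t$ or $V''>x\omega$ is at most $C/x$. This proves the first bound.

By Assumption 3(iii), it follows that for $y\ge1$,
$$\mathbb P\Big(\operatorname{rad}\mathcal C_n(u)>\{4(1+u)/c_1\}^{1/(1+\gamma)}\,\delta y\Big)\le Cy^{-1-\gamma}.$$
Integrating over $y$ gives the second bound.

Finally, if $b\in\mathcal C_n^\circ(u)$, then $\mathbb P(b\in\mathcal C_n(2u)\mid Z)\ge1/2$ by Markov's inequality. Thus $\operatorname{rad}\mathcal C_n^\circ(u)\le2\,\mathbb E[\operatorname{rad}\mathcal C_n(2u)\mid Z]$. ∎

**Proof of Theorem 5.** Condition on $\mathcal X_n$, and let $\pi$ be the law of the outcome vector. Fix $v\in\mathcal V$. Let $A$ be the set of outcome vectors for which the estimate is $v$, and let $D=\{i:r(X_i,v)\ne r(X_i,\beta)\}$. Write $G=S(v)-S(\beta)$.

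Suppose that $\hat\beta=v$ and $\rho G>u$. Then $t=u/G$ satisfies $0<t<\rho\le1$, so $\hat b(\bar Z^{v,t})=v$. Undoing the reversals outside $D$ can only favor $v$. Hence the vector $y'$ obtained by making only the reversals inside $D$ belongs to $A$.

We now sum over the possible values of $y'$. Given $y'\in A$, suppose that it agrees with the predictions of $\beta$ at $m$ indices of $D$, and with those of $v$ at the other $m+g$. The condition on the list gives $g\ge0$.

The original outcome vector $y$ is obtained from $y'$ by switching $k$ of these $m$ entries, for some $k$. It has $G=g+2k$, and $\pi(y)\le\pi(y')$ by (2.1) and independence. Given $y$, the reversals in $D$ at level $t_k=u/(g+2k)$ produce $y'$ with probability $t_k^k(1-t_k)^{m+g}$. Therefore
$$\mathbb P(\hat\beta=v,\ \rho G>u)\le\sum_{y'\in A}\pi(y')\sum_{k:\,g+2k>u}\binom mk t_k^k(1-t_k)^{m+g}. \tag{A.5}$$

It remains to bound the inner sum by $e^{-u/2}$. Let $N(\theta)$ count how many of $m$ independent uniform variables are at most $\theta$, and put $\theta_k=t_ke^{t_k}/(1+t_ke^{t_k})$. The $k$th term equals
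$$\mathbb P(N(\theta_k)=k)\;e^{-kt_k}\,(1-t_k)^g\,\big[(1+t_ke^{t_k})(1-t_k)\big]^m .$$
The bracket is at most one, since $e^t(1-t)\le1$. Since $g\ge0$,
$$e^{-kt_k}(1-t_k)^g\le e^{-(k+g)t_k}\le e^{-u/2}.$$
Finally, $N$ is nondecreasing and $\theta_k$ decreases in $k$, so the events $\{N(\theta_k)=k\}$ are disjoint. The right side of (A.5) is thus at most $e^{-u/2}\pi(A)$, and $\pi(A)=\mathbb P(\hat\beta=v)$. ∎

**Proof of Theorem 6.** Fix $0<t\le p_0\delta^\gamma/4$, and let $\bar b=\hat b(\bar Z^{\beta,t})$. Define
$$e_i=1-h(\bar Z_i^{\beta,t},\beta),\qquad p_i=\mathbb P(h(Z_i,\beta)=0\mid X_i),$$
$$q_i=\mathbb E[e_i\mid X_i]=p_i+t(1-p_i),\qquad\eta_i=\frac{e_i-q_i}{q_i(1-q_i)} .$$
Since $q_i\ge p_0$ and $1-q_i\ge p_0/2$, we have $|\eta_i|\le2/p_0$ and $|t\eta_i|\le1/2$.

Compare the laws of $\bar Z_i^{v,t}$ and $\bar Z_i^{\beta,t}$ given $X_i$. They agree if $X_i\notin D_v$. If $X_i\in D_v$, the probability that $\beta$ mispredicts is $(1-t)p_i=q_i-t$ under the first and $q_i$ under the second. The likelihood ratio is then $1-t\eta_i$. Summing over $v$ as in the proof of Lemma 2,
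$$\mathbb P(\rho>t)=\mathbb E\prod_{i:\,X_i\in D_{\bar b}}(1-t\eta_i).$$
Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $1-e^{-y}\le y$ for all real $y$,
$$\mathbb P(\rho\le t)\le t\,\mathbb E\sum_i(\eta_i+t\eta_i^2)1\{X_i\in D_{\bar b}\}.$$

Apply Lemma 3 twice. With $\xi_i=\eta_i+t\eta_i^2$, $M=3/p_0$ and $\kappa=0$, it bounds the last expectation by $n\mathbb E\Delta(\bar b)/8+C\omega$. With $\xi_i=2e_i-1$, $M=2$ and $\kappa=1$, it gives (A.3) for $\bar Z^{\beta,t}$, and hence $n\mathbb E\Delta(\bar b)\le C\omega$. Thus $\mathbb P(\rho\le t)\le Ct\omega$.

On $\{\rho>t\}$, (A.3) at time zero shows that every $b\in\bar{\mathcal C}_n(u)$ satisfies
$$\tfrac38n\Delta(b)\le S(\hat\beta)-S(b)+V_0\le u/t+V_0.$$
Take $t=p_0/(4x\omega)$ for $x\ge1$, and conclude as in the proof of Theorem 4. ∎

**Proof of Theorem 7.** We begin with two observations. First, for $\varepsilon\in\{-1,1\}$ and $\zeta\in\{0,1\}$, consider the error
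$$U=\varepsilon\,|Xb|\,(2-\tfrac32\zeta). \tag{A.6}$$
When $Xb\ne0$, it has sign $\varepsilon$. The outcome $Y=1\{Xb+U\ge0\}$ satisfies $2Y-1=\operatorname{sgn}(Xb)$ if $\zeta=1$, and $2Y-1=\varepsilon$ if $\zeta=0$. Given $X$, take $\varepsilon$ fair and $\zeta$ independent of it with mean $|\mu_{b,\gamma}(X)|$. This generates $P_{b,\gamma}$ under Assumption 2.

Second, let $b$ make an angle $\theta\le\pi/2$ with $b_0$, and let $D$ be the set on which their predictions differ. Polar coordinates in the plane that they span give, for $p\ge0$,
$$\mathbb E\big[|Xb_0|^p1\{X\in D\}\big]\le C_p\,\theta^{1+p}, \tag{A.7}$$
where $C_p$ is continuous in $p$ and free of $K$.

*Part (i).* Let $\lambda=a\delta$, with $a\le1/2$ to be chosen. The ball of radius $\lambda$ in $\mathbb R^{K-1}$ contains $N\ge16^{K-1}$ points $w_j$ that are $\lambda/16$-separated. Set $b_j=(\sqrt{1-\|w_j\|^2},w_j')'$, which makes an angle of at most $2\lambda$ with $b_0$.

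The Kullback–Leibler divergence between signs with means $\mu$ and $-\mu$ is at most $4\mu^2$ when $|\mu|\le1/2$. By (A.7), the divergence of the sample law under $P_{b_j,\gamma}$ from that under $P_{b_0,\gamma}$ is therefore at most
$$Cn\lambda^{1+2\gamma}=Ca^{1+2\gamma}K.$$
Choose $a$ so that this is at most $(K-1)\log2$. By Fano's inequality, any rule identifies a uniformly drawn $j$ with probability at most $K\log2/\log N\le1/2$.

The set $\mathcal D_n$ identifies $j$ whenever it contains $b_j$ and has diameter less than $\lambda/16$. So, on average over $j$, its diameter is at least $\lambda/16$ with probability at least $1/2-\alpha\ge1/4$.

*Part (ii).* Let $C_0=\max_{2\le p\le4}C_p$ and $J=\lfloor\sqrt{\log n}\rfloor$. For $j=1,\dots,J$, put
$$\gamma_j=1+j/J,\qquad\theta_j=\Big(\frac{\log J}{2C_0n}\Big)^{1/(1+2\gamma_j)},\qquad b_j=(\cos\theta_j,\sin\theta_j)'.$$
Let $\mu_j=\mu_{b_j,\gamma_j}$, and let $D_j$ be the set on which the predictions of $b_j$ and $b_0$ differ.

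Define a law $Q$ as follows. Draw $j$ uniformly and, independently, draw i.i.d. $X_i\sim N(0,I_2)$. Given these, draw mutually independent $\varepsilon_i\in\{-1,1\}$ and $\zeta_i\in\{0,1\}$ with means $\mu_j(X_i)1\{X_i\in D_j\}$ and $|\mu_j(X_i)|1\{X_i\notin D_j\}$, respectively. Generate $U_i$ and $Y_i$ by (A.6) with $b=b_0$. Given $j$, the data have law $P_{b_j,\gamma_j}$.

Define $Q_0$ by making the $\varepsilon_i$ independent fair signs given $\mathcal X_n$. Keep the law of $\mathcal X_n$, the conditional law of $\zeta$ given $(\mathcal X_n,\varepsilon)$, and the construction (A.6) the same as under $Q$. Under $Q_0$, sign independence holds with $\beta=b_0$. As laws of $(\mathcal X_n,\varepsilon,\zeta)$,
$$\frac{dQ}{dQ_0}=\frac1J\sum_j\prod_i\big(1+\varepsilon_i\mu_j(X_i)1\{X_i\in D_j\}\big),$$
and so
$$\mathbb E_{Q_0}\Big(\frac{dQ}{dQ_0}\Big)^2=\frac1{J^2}\sum_{j,k}(1+a_{jk})^n,\qquad a_{jk}=\mathbb E\big[\mu_j(X)\mu_k(X)1\{X\in D_j\cap D_k\}\big].$$

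For $j\le k$, (A.7) gives $n|a_{jk}|\le\frac12(\log J)\,\theta_j^{\gamma_k-\gamma_j}$. The diagonal terms therefore contribute at most $J^{-1/2}$. For $j<k$,
$$\theta_j^{\gamma_k-\gamma_j}\le\theta_J^{1/J}=\exp\{-(1+o(1))\sqrt{\log n}/5\},$$
so $na_{jk}\to0$ uniformly off the diagonal. The second moment thus tends to one, and the total variation distance between $Q$ and $Q_0$ tends to zero.

Coverage under $Q_0$ now gives $Q(b_0\in\mathcal D_n)\ge1-\alpha-o(1)$. Coverage under each $P_{b_j,\gamma_j}$ gives $Q(b_j\in\mathcal D_n)\ge1-\alpha$. For some $j$, therefore,
$$P_{b_j,\gamma_j}\big(\operatorname{diam}\mathcal D_n\ge\|b_j-b_0\|\big)\ge1-2\alpha-o(1).$$
The result follows because $\|b_j-b_0\|\ge\theta_j/2$ and $\log J\sim\frac12\log\log n$. ∎
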